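# Beyond $p<n$: the expected mean squared error of ridge-based empirical Bayes estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Bayes learns the prior variance of regression coefficients from the data. Van de Wiel, te Beest and Münch computed the expected mean squared error (EMSE) of such an estimator for Gaussian designs, when it is built on least squares and $p<n-3$. For an initial ridge fit, and hence for $p>n$, they relied on simulation.

We give one explicit formula for all $n$ and $p$, all covariance matrices, all penalties and all prior variances. Its relative error is at most $C/\Delta$ once $\Delta\ge C$, where $C$ is universal and $\Delta$ generalizes $n-p$. This order cannot be improved. We also treat the variance-weighted estimator used in their simulations. As applications, we derive the height and shape of the observed peak at $p=n$, and we determine the smallest EMSE of any unbiased estimator up to a factor $1+O(1/n)$.

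## 1 Introduction

Prediction from many variables requires regularization, and the amount of regularization has to be learned. In ridge regression this means estimating the variance $\tau^2$ of the prior on the coefficients. Empirical Bayes (EB) offers a cheap solution: fit the model once and equate the sum of squared coefficients to its expectation. It is natural to ask how the quality of this estimate depends on the number of variables $p$, the sample size $n$ and the correlation between variables.

Van de Wiel et al. (2017) answer this question for an initial least squares fit. Their theorem expresses the EMSE through inverse-Wishart moments and requires $p<n-3$. They point out that the argument does not extend to an initial ridge fit, which is the case needed for high-dimensional data. Their simulations for that case show a peak at $p\approx n$, good performance for $p\gg n$ and little effect of correlation.

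We extend their theorem to the penalized setting. The exact identity is replaced by a finite-sample formula with a relative error of optimal order. No condition is placed on $p/n$, on the spectrum of the covariance matrix or on the penalty, other than the analogue of $n-p>3$.

Section 2 discusses earlier theory. Section 3 states the two theorems and Section 4 applies them. All proofs are in the Appendix.

## 2 Earlier theory

The estimators we study go back to Hoerl et al. (1975) and Van de Wiel et al. (2016). The unweighted one is also the MINQUE of Rao (1971) with known error variance. Its variance for a fixed design, and its local optimality, are classical. Veerman et al. (2019) compare related estimators numerically, and Ignatiadis and Lolas (2020) study ridge-based moment estimators when $p/n$ converges.

For likelihood-based estimators, Jiang et al. (2016) prove limit theorems in the proportional regime. Dicker and Erdogdu (2017) give finite-sample bounds whose constants depend on the extreme eigenvalues of the design. Fan et al. (2026) give upper bounds for moment estimators of a general prior.

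A second line of work approximates functionals of the ridge resolvent by deterministic quantities. Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) obtain dimension-free multiplicative approximations of the prediction error. Cheng (2026) and Stark and Dörnemann (2026) treat single resolvents and products of two. For pseudo-inverses, Cook and Forzani (2011) give exact moments under identity covariance, and Bodnar and Parolya (2024) give large-dimensional limits under general covariance. The quantities $\kappa$ and $\Delta$ below are taken from this literature, much of which allows non-Gaussian designs.

To our knowledge, these results do not give a uniform formula for the EMSE. The EMSE is the expectation of a ratio, so high-probability approximations do not suffice. Its numerator contains four resolvents and must be approximated relative to its own size. For the weighted estimator, it also contains $p$ further random denominators.

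Our tools are standard: Gaussian integration by parts (Pastur and Shcherbina, 2011), moment bounds from Stein identities (Chatterjee, 2007), deletion of columns (Bai and Silverstein, 2010) and hypercontractivity.

## 3 Expected MSE for ridge-based EB estimators

### 3.1 Model and formula

Let $Y=X\beta+\epsilon$, where $\beta\sim N(0,\tau^2I_p)$, $\epsilon\sim N(0,I_n)$, and the $n$ rows of $X$ are $N(0,\Sigma)$ with $\Sigma$ positive definite. All of these are independent. For a penalty $\lambda>0$ put
$$K=XX^T,\qquad R=(K+\lambda I)^{-1},\qquad P=X^TRX,\qquad V=X^TR^2X .$$
Given $X$ and $\beta$, the ridge estimator $\hat\beta=X^TRY$ has mean $P\beta$ and covariance $V$. Given only $X$, it is $N(0,M)$ with $M=\tau^2P^2+V$. So, for a positive diagonal weight matrix $\Omega$ that may depend on $X$,
$$\hat\tau^2(\Omega)=\frac{\hat\beta^T\Omega\hat\beta-\operatorname{tr}\Omega V}{\operatorname{tr}\Omega P^2}\tag{1}$$
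is unbiased. Its squared error, averaged over $\epsilon$, $\beta$ and $X$, is
$$\mathrm{EMSE}=2E\,\frac{A_\Omega}{B_\Omega^2},\qquad A_\Omega=\operatorname{tr}(\Omega M\Omega M),\quad B_\Omega=\operatorname{tr}\Omega P^2 .\tag{2}$$

Let $\kappa>0$ be the unique solution of $\lambda/\kappa+\operatorname{tr}\Sigma(\Sigma+\kappa I)^{-1}=n$, and define
$$U=\Sigma(\Sigma+\kappa I)^{-1},\qquad \Gamma=U-U^2,\qquad \Delta=n-\operatorname{tr}U^2=\lambda/\kappa+\operatorname{tr}\Gamma,$$
$$\eta=\frac{\operatorname{tr}\Gamma}{\Delta},\qquad \mu=\frac{\operatorname{tr}U\Gamma}{\Delta},\qquad \zeta=\Big(\frac{\operatorname{tr}\Gamma^2}{\Delta}\Big)^{1/2},\qquad e=\frac{1-\lambda\tau^2}{\kappa\Delta},$$
$$\bar M=\tau^2U+e\Gamma,\qquad Z=(\tau^2+e+e\mu)I-2eU .$$
For deterministic $\Omega$, our formula is $\mathcal E_\Omega=2\bar A_\Omega/\bar B_\Omega^2$, where
$$\begin{aligned}
\bar A_\Omega&=\operatorname{tr}(\Omega\bar M\Omega\bar M)+\frac{\operatorname{tr}(\Omega\Gamma)\operatorname{tr}(\Omega\Gamma Z^2)+(\operatorname{tr}\Omega\Gamma Z)^2+2e^2(\mu^2+\zeta^2)(\operatorname{tr}\Omega\Gamma)^2}{2\Delta},\\
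\bar B_\Omega&=\operatorname{tr}\Omega(U^2+\eta\Gamma).
\end{aligned}\tag{3}$$
For $\lambda=0$ and $p\ne n$, the estimators, $\Delta$ and $\mathcal E_\Omega$ are defined as limits for $\lambda\downarrow0$.

### 3.2 Setting 1: equal weights

Write $\hat\tau_1^2=\hat\tau^2(I)$. For $\lambda=0$ and $p<n$ this is $p^{-1}\sum_j(\hat\beta_j^2-V_{jj})$, the estimator in the theorem of Van de Wiel et al. (2017). With $\Psi=\Sigma^{-1}$ and $\nu=n-p>3$, their result can be written as
$$\mathrm{EMSE}=\frac2{p^2}\Big[p\tau^4+\frac{2\tau^2\operatorname{tr}\Psi}{\nu-1}+\frac{\operatorname{tr}\Psi^2}{\nu(\nu-3)}+\frac{(\operatorname{tr}\Psi)^2}{\nu(\nu-1)(\nu-3)}\Big].\tag{4}$$

**Theorem 1.** There is a universal constant $C$ such that, for all $n$, $p$, $\Sigma$, $\lambda\ge0$ and $\tau^2\ge0$ with $\Delta\ge C$,
$$\Big|\frac{\mathrm{EMSE}(\hat\tau_1^2)}{\mathcal E_I}-1\Big|\le\frac C\Delta .$$

*Proof:* See Appendix.

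For $\lambda=0$ and $p<n$ we have $\Delta=\nu$ and $\Gamma/\kappa\to\Psi$, so
$$\mathcal E_I=\frac2{p^2}\Big[p\tau^4+\frac{2\tau^2\operatorname{tr}\Psi}{\nu}+\frac{\operatorname{tr}\Psi^2}{\nu^2}+\frac{(\operatorname{tr}\Psi)^2}{\nu^3}\Big].$$
At $\tau^2=0$, the ratio of (4) to this expression exceeds $1+3/\Delta$. Hence the order $1/\Delta$ is sharp. A lower bound on $\Delta$ is also necessary, because the EMSE is infinite for $\nu=3$.

For $\lambda=0$ and $p>n$ we have $\eta=1$, and (3) reduces to
$$\mathcal E_I=\frac{2\tau^4}{n}+\frac{4\tau^2}{n^2\kappa}+\frac{2}{n^2\kappa^2\Delta}.$$
Correlation enters only through the last two terms. These vanish as $p\to\infty$ with $n$ fixed and the spectrum of $\Sigma$ in a compact subset of $(0,\infty)$. So additional variables help, but only down to the level $2\tau^4/n$.

The condition on $\Delta$ is mild. It increases with $\lambda$, and
$$\Delta\ge n-p;\qquad \Delta\ge\frac{n(p-n)}{p-n+\chi n}\ \text{ if }p>n;\qquad \Delta\ge\min\Big(\frac n2,\ n\sqrt{\frac\lambda p}\Big)\ \text{ if }\operatorname{tr}\Sigma=p,\tag{5}$$
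where $\chi$ is the condition number of $\Sigma$. For example, with standardized variables and $\lambda=1$, the formula is asymptotically exact whenever $n\to\infty$ and $p=o(n^2)$, whatever the correlations. This includes $p=n$.

### 3.3 Setting 2: inverse-variance weights

The estimator of Van de Wiel et al. (2016), simulated in Van de Wiel et al. (2017), is (1) with the random weights $1/V_{jj}$. We denote it by $\hat\tau_2^2$. Put
$$\theta=\frac{\max_j\Gamma_{jj}}{\min_j\Gamma_{jj}},\qquad \Omega_2=\Big(\max_j\Gamma_{jj}\Big)\operatorname{diag}(1/\Gamma_{11},\dots,1/\Gamma_{pp}),$$
again with limits taken when $\lambda=0$.

**Theorem 2.** For every $\theta_0$ there is a constant $C$ such that, for all $n$, $p$, $\Sigma$, $\lambda\ge0$ and $\tau^2\ge0$ with $\theta\le\theta_0$ and $\Delta\ge C$,
$$\Big|\frac{\mathrm{EMSE}(\hat\tau_2^2)}{\mathcal E_{\Omega_2}}-1\Big|\le\frac C{\sqrt\Delta}.$$

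*Proof:* See Appendix.

We always have $\theta\le\chi$. For independent variables, and for equal blocks of equicorrelated variables, symmetry gives $\theta=1$ regardless of the block size and correlation. This covers all designs in the EMSE simulations of Van de Wiel et al. (2017). For these designs the two estimators share the formula $\mathcal E_I$.

As an illustration, take $n=100$, $p=1000$, $\Sigma=I$, $\lambda=1$ and $\tau^2=0.01$. Then $\sqrt{\mathcal E_I}\approx0.0016$, and their simulated value is $0.0015$.

## 4 Applications

### 4.1 The peak at $p=n$

**Corollary 1.** Let $\Sigma=I$ and $n\to\infty$, with $p/n\to1$, $\lambda/n\to0$ and $(p-n)^2+n\lambda\to\infty$. Then, for both estimators and uniformly in $\tau^2\ge0$,
$$\mathrm{EMSE}\sim\frac{2\tau^4}{n}+\frac{2(p-n)^2+4n\lambda}{\{(p-n)^2+4n\lambda\}^{5/2}} .$$

The second term is the peak. It does not involve $\tau^2$, so it is due to amplified noise. It is maximal at $p=n$, with height $(n\lambda)^{-3/2}/8$ and width of order $\sqrt{n\lambda}$.

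At $p=n$ the EMSE exceeds $2\tau^4/n$ by the factor $1+1/(16\tau^4n^{1/2}\lambda^{3/2})$. In this regime the peak is therefore negligible if and only if $\lambda\gg(n\tau^8)^{-1/3}$. For $n=100$, $\lambda=1$ and $\tau^2=0.01$ the factor is about 64.

### 4.2 The smallest possible EMSE

**Corollary 2.** Let $\tau^2>0$, and let $\bar B_*=\operatorname{tr}U^2+(\operatorname{tr}\Gamma)^2/\Delta$ be evaluated at $\lambda=1/\tau^2$. There is a universal $C$ such that the following hold for $n\ge C$ and all $p$ and $\Sigma$.

1. Every unbiased estimator of the prior variance has $\mathrm{EMSE}\ge(1-C/n)\,2\tau^4/\bar B_*$, even if it uses $\Sigma$.
2. The estimator $\hat\tau_1^2$ with this $\lambda$ has $\mathrm{EMSE}\le(1+C/n)\,2\tau^4/\bar B_*$.

No condition on $\Delta$ is needed here. The optimal penalty depends on $\tau^2$, so this result is a benchmark. Together with Theorem 1, it gives the efficiency of other penalties.

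### 4.3 Non-Gaussian priors

The next result includes spike-and-slab priors.

**Corollary 3.** Let the $\beta_j$ be i.i.d. with mean zero, variance $\tau^2>0$ and finite excess kurtosis $k_4$. There is a universal $C$ such that, for $\Delta\ge C$,
$$\Big|\mathrm{EMSE}(\hat\tau_1^2)-\mathcal E_I-\frac{k_4\tau^4}{\bar B_I^2}\sum_j\{(U^2+\eta\Gamma)_{jj}\}^2\Big|\le\frac{C(1+|k_4|)}{\Delta}\,\mathcal E_I .$$

## 5 Discussion and extensions

One formula describes the EMSE below, at and above $p=n$, and one number, $\Delta$, controls its accuracy. Given $\Sigma$, evaluating it requires solving a single scalar equation.

The results have limits. Unlike (4), they are not identities, and we have not made the constants explicit. We do not know whether the dependence on $\theta$ in Theorem 2 can be removed, or whether its rate can be improved to $1/\Delta$. As in (4), the design is Gaussian and the error variance is known. Group-specific prior variances, as used with co-data, are a natural next step.

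## 6 Appendix

### 6.1 Conventions

Let $\lambda>0$ until Section 6.8. Replacing $(X,\beta,\lambda)$ by $(X/\sqrt\kappa,\sqrt\kappa\beta,\lambda/\kappa)$ multiplies both the EMSE and $\mathcal E_\Omega$ by $\kappa^2$. So we take $\kappa=1$.

We work in an eigenbasis of $\Sigma$, with eigenvalues $s_1\ge s_2\ge\cdots$. Then $X=G\Sigma^{1/2}$ has columns $x_j=\sqrt{s_j}\,g_j$, with independent $g_j\sim N(0,I_n)$. The original coordinate vectors become orthonormal vectors $o_1,\dots,o_p$, and $\Omega$ need no longer be diagonal. Put
$$u_j=\frac{s_j}{1+s_j},\quad\gamma_j=u_j(1-u_j),\quad c=\sum_j\gamma_j,\quad \ell=\tau^2+e=\frac1\Delta+\eta\tau^2,$$
and $H=KR=I-\lambda R$, $t_k=\operatorname{tr}R^k$. Note that $\Delta=\lambda+c$ and $\eta,\mu,\zeta\le1$. We omit the subscript $\Omega$ when $\Omega=I$.

Write $\|\cdot\|_m$ for the $L^m$ norm and $\|\cdot\|$ for the operator norm. For deterministic $w$ and $z$ we use two notations.

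- $\xi=O_*(w)$ means that for each $m$ there is a $C_m$ with $\|\xi\|_m\le C_mw$ whenever $\Delta\ge C_m$.
- $\xi\simeq z\ [w]$ means that $z=O(w)$, $\xi-z=O_*(w/\sqrt\Delta)$ and $E\xi-z=O(w/\Delta)$.

Constants are uniform in all parameters and column indices. Each theorem uses only finitely many moments. We need four rules.

**(R1)** By the inequalities of Minkowski and Hölder, both notations are preserved under sums, where the scales $w$ add. They are also preserved under products of boundedly many factors, where the scales multiply.

**(R2)** If $\xi=1+O_*(\Delta^{-1/2})$ and $1/\xi=O_*(\Delta^a)$ for a fixed $a$, then $1/\xi=O_*(1)$. Indeed, $\Pr(\xi<1/2)$ decays faster than any power of $\Delta$. Consequently, $1/\xi=1-(\xi-1)+O_*(1/\Delta)$.

The other two rules use hypercontractivity: a polynomial $f$ of degree two in independent Gaussians or signs satisfies $\|f\|_m\le(m-1)\|f\|_2$ for $m\ge2$ (O'Donnell, 2014, Chapters 9 and 11).

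**(R3)** For symmetric $S$ independent of $g_j$, put $\langle S\rangle_j=g_j^TSg_j-\operatorname{tr}S$. Conditionally on $S$, it has mean zero and $L^m$ norm at most $C_m\|S\|_F$. The same holds for $g_j^TSg_k$ if $j\ne k$ and $S$ is independent of both vectors.

**(R4)** Let $N$ be a matrix function of $X^TX$. Changing signs of columns preserves the law of $X$ and conjugates $N$ by the sign matrix. Hence $EN_{jk}=0$ for $j\ne k$, and for deterministic $Q$,
$$\Big\|\sum_{j\ne k}Q_{jk}N_{jk}\Big\|_m\le C_m\Big\|\Big(\sum_{j\ne k}Q_{jk}^2N_{jk}^2\Big)^{1/2}\Big\|_m .$$
If $N\succeq0$, then $N_{jk}^2\le N_{jj}N_{kk}$, and therefore $\sum_i\|o_i^TNo_i\|_m\le C_m\sum_j\|N_{jj}\|_m$.

A *reduced design* is a Gaussian design with covariance $\Sigma'$, where $0\preceq\Sigma'\preceq\Sigma$ and $\operatorname{rank}(\Sigma-\Sigma')\le4$. Deleting up to four columns, that is, setting them to zero, is an example. Deterministic quantities always refer to the original design unless stated otherwise.

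### 6.2 Bounds on the resolvent

**Lemma 1.** In every reduced design, $\|R\|=O_*(1/\Delta)$ and $t_1=1+O_*(1/\Delta)$. Hence $t_k=O_*(\Delta^{1-k})$ for fixed $k$.

*Proof.* Let $U'=\Sigma'(\Sigma'+I)^{-1}$. By interlacing, $\delta=n-\lambda-\operatorname{tr}U'\in[0,4]$ and $\operatorname{tr}U'^2\le\operatorname{tr}U^2$. Also $\operatorname{tr}P^2\le n$. For $\Delta\ge16$ this gives the deterministic bound
$$\hat\Delta:=\lambda+\operatorname{tr}U'(I-P)=n-\delta-\operatorname{tr}U'P\ge n-4-\tfrac12(\operatorname{tr}U^2+n)\ge\Delta/4 .$$

Put $y_k=\operatorname{tr}(U'X^TR^{k+1}X)\in[0,t_k]$ and $W_k=R^kXU'$. Differentiating in $X$, with the Frobenius inner product,
$$\operatorname{div}W_k=t_k\operatorname{tr}U'(I-P)-\sum_{l=1}^{k-1}t_ly_{k-l}-ky_k,\qquad \nabla t_k\cdot W_k=-2ky_{2k}.$$
Since $(I-U')\Sigma'=U'$, Gaussian integration by parts gives
$$E[f\operatorname{tr}((I-U')X^TR^kX)]=E[f\operatorname{div}W_k+\nabla f\cdot W_k]$$
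for the $C^1$ functions $f$ used below. Insert $\operatorname{tr}X^TR^kX=t_{k-1}-\lambda t_k$, with $t_0=n$. We obtain
$$E[f\hat\Delta(t_1-1)]=E[f(\delta+y_1)]-E[\nabla f\cdot W_1],\tag{6}$$
$$E[f\hat\Delta t_k]=E\Big[f\Big(t_{k-1}-y_{k-1}+\sum_{l=1}^{k-1}t_ly_{k-l}+ky_k\Big)\Big]-E[\nabla f\cdot W_k],\quad k\ge2.\tag{7}$$

Let $N=\lfloor\Delta/16\rfloor$ and $a_k=\|t_k\|_{N/k}$. Take $f=(t_1-1)_+^{N-1}$ in (6), and put $z=\|(t_1-1)_+\|_N$. By Hölder's inequality and $y_2\le t_1^2$,
$$\tfrac\Delta4z^2\le z(5+z)+\tfrac\Delta8(1+z)^2 .$$
For large $\Delta$ this forces $z\le3$, so $a_1\le4$.

For $2\le k\le N$ take $f=t_k^{N/k-1}$ in (7). Because $y_{2k}\le t_k^2$, the term $ky_k$ and the gradient term together contribute at most $2N\,Et_k^{N/k}$. Hölder's inequality now gives
$$\tfrac\Delta8a_k\le a_{k-1}+\sum_{l=1}^{k-1}a_la_{k-l}.$$
By induction $a_k\le\bar a_k$, where $\bar a_1=4$ and $\bar a_k=(16/\Delta)\sum_l\bar a_l\bar a_{k-l}$. This is the Catalan recursion, so $\bar a_k\le4(256/\Delta)^{k-1}$. The first claim follows from $E\|R\|^N\le a_N$, since $\Delta^{1/N}$ is bounded.

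Finally, take $f=(t_1-1)^{m-1}$ in (6), with $m$ even, and put $z=\|t_1-1\|_m$. Then
$$\tfrac\Delta4z^2\le z\|4+t_1\|_m+2m\|t_2\|_{m/2}.$$
As $t_2\le t_1\|R\|=O_*(1/\Delta)$, we get $z=O(1/\Delta)$. ∎

**Lemma 2.** Let $r_k$ be the $k$th largest eigenvalue of $R$. For fixed $k$, in every reduced design, $1/r_k=O_*(\Delta)$. Moreover, $1/(g^TRg)=O_*(1)$ for an independent $g\sim N(0,I_n)$.

*Proof.* Since $G\Sigma'G^T\preceq G\Sigma G^T$, it suffices to prove the first claim for the original design. For $T\ge1$ let $\lambda_T\ge\lambda$ be the penalty for which $\kappa=T$. Let $R_T$ and $\Delta_T\ge\Delta$ be the corresponding quantities.

Put $h(T)=\sum_{j\le n}T/(s_j+T)$, with $s_j=0$ for $j>p$. We claim that
$$h(T)/2\le\Delta_T\le2h(T).$$
By scaling it suffices to check $T=1$. The upper bound follows from $\Delta\le\sum_{j\le n}(1-u_j^2)$. For the lower bound, note that
$$h(1)=\sum_{j\le n}(1-u_j)=\lambda+\sum_{j>n}u_j .$$
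The first sum is at most $2c$ if $u_n\ge1/2$, and the second sum is at most $2c$ otherwise. This proves the claim. Since $h(T)\le Th(1)$, it follows that $\lambda_T\le T\Delta_T\le4T^2\Delta$.

Apply Lemma 1 at $\lambda_T$ and $\lambda_{2T}$. With probability at least $1-C_m\Delta_T^{-m}$,
$$\operatorname{tr}R_T\ge0.9/T,\qquad\operatorname{tr}R_{2T}\le0.6/T,\qquad k\|R_T\|\le0.1/T .$$
The resolvent identity gives $\operatorname{tr}(R_T-R_{2T})\le k\|R_T\|+\lambda_{2T}\,r_k\operatorname{tr}R_{2T}$. So $1/r_k\le48T^2\Delta$ on this event.

Suppose first that $s_{n-k}\ge T$. Then $h(T)\ge\frac T2(h(1)-k)$, so $\Delta_T\ge T$ for large $\Delta$. Thus
$$\Pr(1/r_k>48T^2\Delta)\le C_mT^{-m}.\tag{8}$$

Suppose instead that $s_{n-k}<T$. Restrict $K$ to a $k$-dimensional subspace orthogonal to the first $n-k$ columns. By the min-max principle, $1/r_k\le\lambda+\sum_{j>n-k}s_j\xi_j$ with $\xi_j\sim\chi^2_k$. Here
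$$\sum_{j>n-k}s_j\le2T\sum_{j>n-k}u_j\le2T(k+h(1)).$$
So $1/r_k=O_*(T\Delta)$, and Markov's inequality gives (8) again.

Thus (8) holds for all $T\ge1$, which proves the first claim. For the second, $g^TRg\ge r_k\xi$ with $\xi\sim\chi_k^2$. Choosing $k$ large in terms of $m$ gives $1/(g^TRg)=O_*(\Delta)$. Now use Lemma 1, (R3) and (R2). ∎

### 6.3 Traces

Let $R_j$ and $H_j$ refer to the design with column $j$ deleted. Put
$$q_j=g_j^TR_jg_j,\qquad\alpha_j=(1-u_j+u_jq_j)^{-1},\qquad\psi_j=u_j\alpha_j\,g_j^TR_j^2g_j .$$
The Sherman–Morrison formula, and its derivative in $\lambda$ with $s_j$ fixed, give
$$Rx_j=\sqrt{\gamma_j}\,\alpha_jR_jg_j,\qquad R^2x_j=\sqrt{\gamma_j}\,\alpha_j(R_j^2-\psi_jR_j)g_j,\qquad\operatorname{tr}(R_j-R)=\psi_j .\tag{9}$$
By Lemmas 1 and 2,
$$\alpha_j=1-u_j\langle R_j\rangle_j+O_*(1/\Delta),\qquad\psi_j=O_*(u_j/\Delta),\qquad\operatorname{tr}R_j^k-t_k=O_*(u_j\Delta^{-k}).\tag{10}$$
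The last bound uses $0\le\operatorname{tr}R_j^k-t_k\le k\|R_j\|^{k-1}\psi_j$. All of this remains valid if up to three other columns were deleted beforehand.

Define
$$\bar t_1=1,\qquad\bar t_2=\frac1\Delta,\qquad\bar t_3=\frac{1+\mu}{\Delta^2},\qquad\bar t_4=\frac{(1+\mu)^2+\mu^2+\zeta^2}{\Delta^3}.$$

**Lemma 3.** Delete a set $J$ of at most four columns, and put $u_J=\sum_{j\in J}u_j$. Then
$$t_k\simeq\bar t_k\ [\Delta^{1-k}]\quad(k\le4),\qquad\operatorname{tr}R^kH\simeq\bar t_k-\lambda\bar t_{k+1}\ [(\eta+u_J)\Delta^{1-k}]\quad(k\le3).$$

*Proof.* We have $\operatorname{tr}R^kH=t_k-\lambda t_{k+1}$ and $\lambda\le\Delta$. So by (10) we may take $J$ empty.

Also $\operatorname{tr}R^kH=\sum_jx_j^TR^{k+1}x_j$. Express each summand by (9) and expand to first order in the forms $\langle R_j^l\rangle_j$. The first-order terms have conditional mean zero given $R_j$. In the leading terms replace $\operatorname{tr}R_j^l$ by $t_l$, using (10). Since $\sum_j\gamma_ju_j^2=\Delta(\mu-\zeta^2)$, this gives
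$$\begin{aligned}
\operatorname{tr}RH-ct_2&\simeq0\ [\eta],\\
\operatorname{tr}R^2H-ct_3+\Delta\mu t_2^2&\simeq0\ [\eta/\Delta],\\
\operatorname{tr}R^3H-ct_4+2\Delta\mu t_2t_3-\Delta(\mu-\zeta^2)t_2^3&\simeq0\ [\eta/\Delta^2].
\end{aligned}$$
Substitute $\operatorname{tr}R^kH=t_k-\lambda t_{k+1}$ and $\lambda+c=\Delta$. Solving successively for $t_2,t_3,t_4$ proves the first claim. Inserting these values in the same three relations proves the second. ∎

### 6.4 Entries of $M$

Define
$$F_{jk}=\{\ell+e(\mu-u_j-u_k)\}^2+e^2(\mu^2+\zeta^2),\qquad w_{jk}=\ell+\tau^2(u_j+u_k+\zeta),$$
$$b_j=u_j^2+\gamma_j(\eta+\zeta),\qquad\rho_j=\tau^2b_j+\gamma_j/\Delta=\bar M_{jj}+\tau^2\gamma_j\zeta .$$
In this notation (3) reads
$$\bar A_\Omega=\sum_{j,k}\Omega_{jk}^2\bar M_{jj}\bar M_{kk}+\frac1\Delta\sum_{j,k}\Omega_{jj}\Omega_{kk}\gamma_j\gamma_kF_{jk}.\tag{11}$$

**Lemma 4.** For $j\ne k$,
$$M_{jk}^2=O_*\Big(\frac{\gamma_j\gamma_kw_{jk}^2}\Delta\Big),\qquad EM_{jk}^2=\frac{\gamma_j\gamma_k}\Delta\Big\{F_{jk}+O\Big(\frac{w_{jk}^2}\Delta\Big)\Big\}.\tag{12}$$
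Moreover,
$$V_{jj}\simeq\gamma_j/\Delta\ [\gamma_j/\Delta],\qquad(P^2)_{jj}\simeq u_j^2+\eta\gamma_j\ [b_j],\qquad M_{jj}\simeq\bar M_{jj}\ [\rho_j].$$

*Proof.* The claim for $V_{jj}=\gamma_j\alpha_j^2g_j^TR_j^2g_j$ follows from (10) and Lemma 3.

*Step 1: reduction of (12) to traces.* Let the subscript $0$ denote deletion of both $j$ and $k$. Write $w=w_{jk}$ and
$$S=R_0^2+\tau^2R_0H_0-e(u_j+u_k)R_0 .$$
Each of $1/\Delta$, $|e|(u_j+u_k)$ and $\tau^2(\eta+\zeta+u_j+u_k)$ is $O(w)$. Assume for now that, for some deterministic $z$,
$$\operatorname{tr}S^2=O_*(w^2/\Delta),\qquad E\operatorname{tr}S^2=F_{jk}/\Delta+O(w^2/\Delta^2),\qquad\operatorname{tr}SR_0\simeq z\ [w/\Delta].\tag{13}$$

We have $M=X^T(\tau^2R+e\Delta R^2)X$. Apply (9) to column $j$, and then to column $k$ in the design without $j$. Marking the second application by primes,
$$M_{jk}=\sqrt{\gamma_j\gamma_k}\,\alpha_j\alpha_k'(\xi-\varepsilon\xi'),$$
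where
$$\xi=g_j^TSg_k,\qquad\xi'=g_j^TR_0g_k,\qquad\varepsilon=e(\Delta\psi_j-u_j)+e(\Delta\psi_k'-u_k).$$
By (R3), $\xi=O_*(w/\sqrt\Delta)$ and $\xi'=O_*(1/\sqrt\Delta)$.

For $l=1,2$, the matrix $R_j^l-R_0^l$ has rank at most $l$ and is independent of $g_j$. So $g_j^TR_j^lg_j=g_j^TR_0^lg_j+O_*(\Delta^{-l})$. Hence $\varepsilon=\varepsilon_j+\varepsilon_k+O_*(w/\Delta)$, where
$$\varepsilon_i=eu_i\big(\Delta g_i^TR_0^2g_i-1-u_i\langle R_0\rangle_i\big)\simeq0\ [w].$$
Together with (10), this gives
$$\frac{M_{jk}^2}{\gamma_j\gamma_k}=\xi^2-2\sum_{i\in\{j,k\}}\big(u_i\langle R_0\rangle_i\,\xi^2+\varepsilon_i\xi\xi'\big)+O_*(w^2/\Delta^2).$$
Integrating over $g_j$ and $g_k$ yields $E\xi^2=E\operatorname{tr}S^2$ and
$$E[\langle R_0\rangle_i\xi^2]=2E\operatorname{tr}R_0S^2=O(w^2/\Delta^2).$$
Also $g_i^TSR_0g_i\simeq z\ [w/\Delta]$, because $\|SR_0\|_F\le\|R_0\|\|S\|_F$. So by (R1),
$$E[\varepsilon_i\xi\xi']=E[\varepsilon_i\,g_i^TSR_0g_i]=O(w^2/\Delta^2).$$
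Thus (13) implies (12).

*Step 2: proof of (13).* We can write $S=\{\tau^2-e(u_j+u_k)\}R_0+e\Delta R_0^2$. Replacing each $\operatorname{tr}R_0^l$ by $\bar t_l$ in $\operatorname{tr}S^2$ gives exactly $F_{jk}/\Delta$.

To bound the error, expand $\operatorname{tr}S^2$ and $\operatorname{tr}SR_0$ using the original definition of $S$. Lemma 3 gives the required accuracy for every term except $\tau^4\operatorname{tr}R_0^2H_0^2$. In particular, (12) holds for $\tau=0$, where $M=V$ and $w=1/\Delta$. The same proof applies after deleting a set $J$ of at most two other columns.

Now sum the squared entries of $V$ in the design with $J$ deleted. Since $\operatorname{tr}V^2=\operatorname{tr}R^2H^2$, we get
$$\operatorname{tr}R^2H^2=O_*\Big(\frac{(\eta+\zeta)^2}\Delta\Big),\qquad E\operatorname{tr}R^2H^2=\bar A|_{\tau=0}+O\Big(\frac{(\eta+\zeta+u_J)^2}{\Delta^2}\Big).\tag{14}$$
The error term absorbs the terms of (11) with an index in $J$, and the terms $j=k$ of its second sum. Direct expansion shows that
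$$\bar A|_{\tau=0}=\frac{\{\eta-(1-\eta)\mu\}^2+(1-\eta)^2(\mu^2+\zeta^2)}\Delta=\bar t_2-2\lambda\bar t_3+\lambda^2\bar t_4 .$$
So (14) with $J=\{j,k\}$ handles the remaining term, and (13) holds for all $\tau$.

*Step 3: the diagonal.* By (9),
$$(P^2)_{jj}=(u_j\alpha_jq_j)^2+\gamma_j\alpha_j^2\,g_j^TR_jH_jg_j .\tag{15}$$
Lemma 3 and (14) give $g_j^TR_jH_jg_j\simeq\eta\ [\eta+\zeta+u_j]$. The remaining claims follow from (R1). ∎

### 6.5 Numerator and denominator

The next lemma shows that the errors above are small relative to the formula.

**Lemma 5.** For a universal $C$,
$$\sum_jb_j\le C\bar B,\qquad\gamma_j\gamma_kw_{jk}^2\le C(\rho_j^2+\rho_k^2),\qquad\sum_j\rho_j^2+\frac1\Delta\sum_{j,k}\gamma_j\gamma_kw_{jk}^2\le C\bar A .$$

*Proof.* The first bound follows from $c\zeta=(c\eta\operatorname{tr}\Gamma^2)^{1/2}\le\bar B$. The second follows from $\rho_j=\tau^2u_j^2+\gamma_j(\ell+\tau^2\zeta)$ and $\gamma_j\le u_j$.

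For the third, $\sum_j\bar M_{jj}^2\le\bar A$, and
$$\sum_j(\tau^2\gamma_j\zeta)^2=\frac{\tau^4}\Delta\sum_{j,k}\gamma_j^2\gamma_k^2\le\frac1\Delta\sum_{j,k}\gamma_j\gamma_kw_{jk}^2 .$$
So it remains to bound this double sum. We use
$$F_{jk}\ge\tfrac12\{\ell-e(u_j+u_k)\}^2+e^2\zeta^2 .$$

If $e\le0$, then $\tau^2=\ell+|e|$. So $w_{jk}\le4\ell+|e|(u_j+u_k+\zeta)$, and $w_{jk}^2\le CF_{jk}$.

If $e>0$, then $e,\tau^2\le\ell$ and $w_{jk}\le4\ell$. It therefore suffices to show $c\eta\ell^2\le C\bar A$. With $z_j=\ell/2-eu_j$ we have $F_{jk}\ge\frac12(z_j+z_k)^2$, and so
$$\bar A\ge\sum_j(\bar M_{jj}^2+\eta\gamma_jz_j^2).$$
If $|z_j|<\ell/4$, then $u_j\ge1/4$ and $\bar M_{jj}=u_j(\ell-eu_j)\ge\ell/16$. Hence every summand is at least $\eta\gamma_j\ell^2/256$. ∎

Let $\Omega$ be deterministic with $I\preceq\Omega\preceq\theta I$. Sign symmetry gives
$$EA_\Omega=\sum_{j,k}\Omega_{jk}^2E[M_{jj}M_{kk}]+\sum_{j\ne k}(\Omega_{jj}\Omega_{kk}+\Omega_{jk}^2)EM_{jk}^2 .$$
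Compare this with (11), using Lemmas 4 and 5 and $\sum_k\Omega_{jk}^2\le\theta^2$. The terms $\Omega_{jk}^2EM_{jk}^2$, and the terms $j=k$ of the second sum in (11), total $O(\theta^2\sum_j\rho_j^2/\Delta)$. We conclude that
$$EA_\Omega=\bar A_\Omega+O(\theta^2\bar A/\Delta),\qquad A=O_*(\bar A),\qquad B\simeq\bar B\ [\bar B].\tag{16}$$

We also need negative moments of $B$. Since $P_{jj}=u_j\alpha_jq_j\ge u_j\min(1,q_j)$, Jensen's inequality and Lemma 2 give
$$\frac{\operatorname{tr}U^2}{\sum_jP_{jj}^2}=O_*(1),\qquad\frac{\operatorname{tr}U}{\operatorname{tr}P}=O_*(1).$$
Now $B\ge\sum_jP_{jj}^2$ and $B\ge(\operatorname{tr}P)^2/n$. Also $c\eta\le\operatorname{tr}U^2$ if $\Delta\le n/2$, and $c\eta\le2(\operatorname{tr}U)^2/n$ otherwise. Therefore
$$\bar B/B=O_*(1).\tag{17}$$

### 6.6 Proof of Theorem 1

By (16), (17) and (R2),
$$\bar B^2A/B^2=A-2A(B-\bar B)/\bar B+O_*(\bar A/\Delta).$$
In view of (2) and (16), it remains to prove
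$$E[A(B-\bar B)]=O(\bar A\bar B/\Delta).\tag{18}$$

We first linearize $B$. Put $\Lambda=\sum_j\gamma_j\langle R_j^2-2u_jR_j/\Delta\rangle_j$. Expanding $V_{jj}$ by (10) gives $\operatorname{tr}V=ct_2+\Lambda+O_*(\eta/\Delta)$. Since $\lambda t_2+\operatorname{tr}V=t_1=1+O_*(1/\Delta)$, it follows that
$$\operatorname{tr}V=\eta+(1-\eta)\Lambda+O_*(\eta/\Delta).$$
Next, $\operatorname{tr}R_jH_j=\operatorname{tr}V+O_*(u_j/\Delta)$ by (10). Expanding (15) therefore gives
$$(P^2)_{jj}=u_j^2+\gamma_j\operatorname{tr}V+\gamma_j\langle R_jH_j+2u_j(1-\eta)R_j\rangle_j+O_*(b_j/\Delta).$$
Summing over $j$,
$$B-\bar B=\sum_j\gamma_j\langle S_j\rangle_j+O_*(\bar B/\Delta),\qquad S_j=R_jH_j+c(1-\eta)R_j^2+2u_j(1-\eta)^2R_j .$$

By (9), $\gamma_j\sqrt{s_j}\,S_jg_j=(u_j/\alpha_j)RD_jx_j$, where
$$D_j=H-\lambda\psi_jI+c(1-\eta)(R+\psi_jI)+2u_j(1-\eta)^2I .$$
This matrix commutes with $K$. Since $\|H\|^2\le B$ and $u_j^2,\eta^2\le\bar B$, we have $\|D_j\|=O_*(\bar B^{1/2})$. Hence
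$$\max_j\frac{u_j\|D_j\|}{\alpha_j}\le\Big(\sum_j\frac{u_j^2\|D_j\|^2}{\alpha_j^2}\Big)^{1/2}=O_*(\bar B).$$

Finally, $A=\operatorname{tr}\Phi(K)$ with $\Phi(x)=x^2(\tau^2x+1)^2/(x+\lambda)^4$, and $x|\Phi'(x)|\le4\Phi(x)$. So $\sum_jx_j^T|\Phi'|(K)x_j\le4A$. Integration by parts in each $g_j$ gives
$$\begin{aligned}
\Big|E\Big[A\sum_j\gamma_j\langle S_j\rangle_j\Big]\Big|&=2\Big|E\sum_j\frac{u_j}{\alpha_j}\,x_j^T\Phi'(K)RD_jx_j\Big|\\
&\le8E\Big[A\,\|R\|\max_j\frac{u_j\|D_j\|}{\alpha_j}\Big]=O(\bar A\bar B/\Delta).
\end{aligned}$$
This proves (18). ∎

### 6.7 Proof of Theorem 2

The random weights require negative moments of $V$ in an arbitrary direction.

**Lemma 6.** For every deterministic $o\ne0$, both $\Delta\,o^TVo/o^T\Gamma o$ and its reciprocal equal $1+O_*(\Delta^{-1/2})$.

*Proof.* The first statement follows from Lemma 4 with $\tau=0$ and (R4). By (R2), it remains to show that $o^T\Gamma o/o^TVo=O_*(\Delta^2)$.

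Put $y=RXo$ and $z=o-X^Ty$. Then $|y|^2=o^TVo$ and $Xz=\lambda y$. Fix a unit vector $v\in\mathbb R^p$, and put
$$g=Gv,\qquad a=\Sigma^{1/2}v,\qquad X_0=X-ga^T .$$
Then $X_0$ is a reduced design, independent of $g$. Let $R_0$ be its resolvent. The equations $\lambda y=X_0z+(a^Tz)g$ and $z=o-X_0^Ty-(g^Ty)a$ imply
$$y=y_0+(a^Tz)R_0g,\qquad y_0\in\operatorname{span}(R_0X_0o,\ R_0X_0a).$$

Let $\Pi$ be the projection on this span, which is independent of $g$. Put $d=|(I-\Pi)R_0g|$. The $k$th singular value of $(I-\Pi)R_0$ is at least $r_{k+2}(R_0)$. So $d^2\ge r_{k+2}(R_0)^2\xi$ with $\xi\sim\chi_k^2$. Lemma 2 with large $k$ gives $1/d=O_*(\Delta)$.

Now
$$|a^Tz|\le\frac{|y|}d,\qquad|y_0|\le|y|\Big(1+\frac{|R_0g|}d\Big),\qquad|g^Ty|\le|\Pi g||y_0|+|a^Tz|\,g^TR_0g .$$
Hence, for each fixed unit vector $v$,
$$\frac{|v^T\Sigma^{1/2}z|+|(Gv)^Ty|}{|y|}=O_*(\Delta).$$
Apply this to the two terms of
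$$o^T\Gamma o=(\Sigma^{-1/2}\Gamma o)^T\Sigma^{1/2}z+(G\Sigma^{1/2}\Gamma o)^Ty .$$
Since $\gamma_j\le\min(s_j,1/s_j)$, both vectors $\Sigma^{\pm1/2}\Gamma o$ have squared norm at most $o^T\Gamma o$. So $(o^T\Gamma o)^{1/2}/|y|=O_*(\Delta)$. ∎

For the rest of this section, constants may depend on $\theta_0$. Write $\Omega=\Omega_2=\sum_i\omega_io_io_i^T$, with $1\le\omega_i\le\theta$. Multiplying all weights by a constant does not change (1). So by Lemma 6, $\hat\tau_2^2$ uses the weights
$$\hat\omega_i=\omega_i(1+\delta_i),\qquad\delta_i=O_*(\Delta^{-1/2}),\qquad1/\hat\omega_i=O_*(1).$$
Let $\hat A$ and $\hat B$ be the corresponding quantities in (2). By (R4) and Lemmas 4 and 5,
$$|\hat A-A_\Omega|\le\theta^2\sum_i(2|\delta_i|+\delta_i^2)\,o_i^TM^2o_i=O_*(\bar A/\sqrt\Delta),$$
$$|\hat B-B_\Omega|\le\theta\sum_i|\delta_i|\,o_i^TP^2o_i=O_*(\bar B/\sqrt\Delta).$$

The same lemmas give $M_{jk}=O_*((\rho_j+\rho_k)/\sqrt\Delta)$ for $j\ne k$, uniformly in $\tau$. Dividing by $\tau^2$ and letting $\tau\to\infty$,
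$$(P^2)_{jk}=O_*((b_j+b_k)/\sqrt\Delta).\tag{19}$$
With (R4) and the diagonal estimates, this yields $B_\Omega=\bar B_\Omega+O_*(\bar B/\sqrt\Delta)$. Note that $\bar B\le\bar B_\Omega\le\theta\bar B$.

By the Cauchy–Schwarz inequality, $B^2\le\hat B\sum_io_i^TP^2o_i/\hat\omega_i$. The last sum is $O_*(\bar B)$, so (17) gives $\bar B/\hat B=O_*(1)$. Using $A\le A_\Omega\le\theta^2A$ and (16), we obtain
$$E[\hat A/\hat B^2]=\{\bar A_\Omega+O(\bar A/\sqrt\Delta)\}/\bar B_\Omega^2 .$$
Finally, $EA_\Omega\ge EA$ and (16) imply $\bar A_\Omega\ge\bar A/2$ for large $\Delta$. ∎

### 6.8 Zero penalty and remaining proofs

*The case $\lambda=0$.* Let $p\ne n$ and $\lambda\downarrow0$. The conditional mean squared errors in (2) converge almost surely, and $\Delta$, $\theta$ and $\mathcal E_\Omega$ converge. The proofs above bound the $L^2$ norms of these conditional errors by a constant times $\mathcal E_\Omega$. By uniform integrability, both theorems pass to the limit.

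*Proof of (5) and of $\theta\le\chi$.* Here we use the original scale. The first bound holds because $u_j\le1$.

For the second, $u_p\le n/p$ gives $s_1/\kappa\le\chi n/(p-n)$. Now use $\Delta\ge n(1-u_1)$.

For the third, suppose $\Delta<n/2$, so that $\operatorname{tr}U>n/2$. Since $u_j^2=\gamma_js_j/\kappa$, the Cauchy–Schwarz inequality gives $n^2/4\le cp/\kappa$. Hence $\Delta\ge2(\lambda c/\kappa)^{1/2}\ge n(\lambda/p)^{1/2}$.

Lastly, $\log\{\kappa s/(s+\kappa)^2\}$ is 1-Lipschitz in $\log s$, which gives $\theta\le\chi$. ∎

*Proof of Corollary 1.* In the original scale, $\kappa\to0$ and $U=uI$ with $u\to1$. It suffices to evaluate $\mathcal E_I$ for $\lambda>0$. Put $b=\lambda/\kappa$ and $D^2=(p-n)^2+4n\lambda$. Then
$$c=p\kappa u^2,\qquad c/u-b=p-n,\qquad bc\sim n\lambda .$$
Hence $\Delta=b+c\sim D$, where $D\to\infty$ and $D=o(n)$. Also $\eta(1-\eta)=n\lambda/D^2+o(1)$, $\mu=\eta u$, $\zeta\to0$ and $\bar B\sim n$.

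Insert $e=1/(\kappa\Delta)-(1-\eta)\tau^2$ in (11), and view $\bar A$ as a quadratic polynomial in $\tau^2$. Its leading coefficient is asymptotic to $n$. Its constant term is asymptotic to
$$\frac{n^2}{D^3}\{\eta^2+(1-\eta)^2\}\sim\frac{n^2(D^2-2n\lambda)}{D^5}.$$
Its linear coefficient is $O(n/D)$, which is of smaller order than the geometric mean of the other two. Theorems 1 and 2, with $\theta=1$, complete the proof. ∎

*Proof of Corollary 2.* At $\lambda=1/\tau^2$ we have $M=\tau^2P$, so $\mathrm{EMSE}(\hat\tau_1^2)=2\tau^4E(1/B)$. Given $X$, the response is $N(0,\tau^2K+I)$. The Fisher information of $(X,Y)$ is therefore $EB/(2\tau^4)$, and the Cramér–Rao bound is $2\tau^4/EB$. Since $\bar B=\bar B_*$, both claims follow from
$$EB-\bar B=O(\bar B/n),\qquad\|B-\bar B\|_4=O(\bar B/\sqrt n),\qquad\|\bar B/B\|_2=O(1).$$
Let $C_0$ be a large constant. We check these bounds in three cases.

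- If $\Delta\ge n/2$, they follow from (16) and (17).
- If $C_0\le\Delta<n/2$, then $\bar B\ge n/2$. In the scale $\kappa=1$ we have $B=n-2\lambda t_1+\lambda^2t_2$ and $\bar B=n-2\lambda+\lambda^2/\Delta$. Lemma 3 gives $B-\bar B\simeq0\ [\Delta]$, which together with (17) suffices.
- If $\Delta<C_0$, increase the penalty until $\Delta=C_0$, and let $B'$ be the resulting value of $B$. Then $B'\le B\le n$ and $n-C_0\le\bar B\le n$. By the previous case, $\|n-B'\|_4=O(1)$ and $\|n/B'\|_2=O(1)$. The three bounds follow. ∎

*Proof of Corollary 3.* The variance formula for a quadratic form in independent variables adds $k_4\tau^4E[\sum_i(o_i^TP^2o_i)^2/B^2]$ to (2). Put $\sigma_i^2=\sum_jo_{ij}^2b_j^2$. By Lemma 4, (19) and (R4),
$$o_i^TP^2o_i\simeq o_i^T(U^2+\eta\Gamma)o_i\ [\sigma_i].$$
Moreover, $\bar B/B\simeq1\ [1]$ and $\tau^4\sum_i\sigma_i^2\le\sum_j\rho_j^2\le C\bar A$. Now apply (R1) and Theorem 1. The case $\lambda=0$ follows by uniform integrability, as above. ∎
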